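\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\ARE}{{\rm ARE}}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Sp}{\mathcal S^{k-1}}
\newcommand{\Xb}{\mathbf X}
\newcommand{\xb}{\mathbf x}
\newcommand{\Sb}{\mathbf S}
\newcommand{\tb}{\mathbf t}
\newcommand{\bb}{\mathbf b}
\newcommand{\vb}{\mathbf v}
\newcommand{\thetab}{{\pmb\theta}}
\newcommand{\Deltab}{{\pmb\Delta}}

\begin{document}

\title{\bf Chernoff--Savage and Hodges--Lehmann bounds\\ for directional ANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, replacing the observations by normal scores never lowers the Pitman efficiency of the analysis of variance. We ask whether this remains true for unimodal rotationally symmetric data on the sphere $\Sp$, with the Fisher--von Mises--Langevin (FvML) law in the role of the Gaussian and Watson's pseudo-FvML test in the role of the $F$-test. The answer changes exactly at the equator. Suppose that the observations within distance $\rho$ of the modal direction are replaced by FvML scores. If $\rho\le\pi/2$ and the concentration is matched by one moment, the resulting test is never less efficient than the pseudo-FvML test, in any dimension. If $\rho>\pi/2$ this fails, even when the concentration is chosen with knowledge of the true density. The usual FvML-score rank test has worst-case efficiency zero. We also construct a signed-rank test with monotone scores whose worst-case efficiency is $(2k-2)/(2k-1)$, and prove that no fixed score and no choice of nonnegative nondecreasing scores guarantees more. Finally, a Chernoff--Savage theorem does hold on the whole sphere for the intrinsic normal law.
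\end{abstract}

\section{Introduction}

Palaeomagnetic vectors, wind directions and animal headings are recorded as points of the unit sphere $\Sp\subset\R^k$, and one often has to decide whether $m$ such samples share a modal direction. Mardia and Jupp~(2000) review this ANOVA problem. Its standard large-sample solution is the test of Watson~(1983), which is built on the sample mean vectors.

Ley, Swan and Verdebout~(2017), henceforth LSV, identified Watson's test as a \emph{pseudo-FvML} test: it is valid under rotational symmetry and optimal under FvML laws. They also introduced competitors based on spherical signs and ranks, and tabulated their asymptotic relative efficiencies (AREs) with respect to the pseudo-FvML test. For FvML scores, the tabulated values lie between $0.86$ and $1.45$. On the line, values below one cannot occur for normal scores (Chernoff and Savage~1958), and Wilcoxon scores never fall below $0.864$ (Hodges and Lehmann~1956). This leads to our question: \emph{when is it safe to replace directional observations by their ranks, and how much can be lost otherwise?}

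In Euclidean spaces such bounds are available for elliptical location (Hallin and Paindaveine~2002), for shape (Paindaveine~2006) and for ranks defined by optimal transport (Deb \emph{et al.}~2021, Huang and Sen~2023); Hallin \emph{et al.}~(2014) give further references. On the sphere, rank methods have been developed by Neeman and Chang~(2001), Tsai and Sen~(2007), Ley \emph{et al.}~(2013), Paindaveine and Verdebout~(2015) and Hallin \emph{et al.}~(2024). As far as we know, their comparison with pseudo-FvML methods has been confined to particular densities, and no spherical version of either classical bound has been obtained.

One obstacle is visible at once. FvML scores depend on a concentration parameter $\kappa$, whereas the pseudo-FvML test is optimal for all $\kappa$ simultaneously, so $\kappa$ has to be estimated. We show that this is not enough, and that the remaining obstacle is the hemisphere opposite to the mode. Our results are the following.
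\begin{itemize}
\item[(a)] Ranking within a cap of radius $\rho\le\pi/2$, and leaving the other observations untouched, gives a test whose ARE with respect to the pseudo-FvML test is at least one. Equality holds only if the density is FvML on the cap (Proposition~\ref{CS}).
\item[(b)] For $\rho>\pi/2$ no choice of $\kappa$ has this property. Nor does any uniformly smooth family of rank scores (Proposition~\ref{nogo}).
\item[(c)] The best efficiency that nonnegative nondecreasing rank scores can guarantee is $(2k-2)/(2k-1)$, that is, $4/5$ on the ordinary sphere. An explicit test attains this guarantee (Proposition~\ref{HL}).
\item[(d)] If the FvML law and the spherical mean are replaced by the intrinsic normal law and the Fr\'echet mean, then ranking is safe on the whole sphere (Proposition~\ref{intr}).
\end{itemize}
A test can of course also be improved by estimating the optimal score nonparametrically. As in the classical theorem, the point of (a) is that a prescribed transformation suffices, without any smoothing.

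The core of the paper is an inequality for the monotone map that transports a distribution on a cap to the FvML law (Proposition~\ref{ineq}). Its proof starts from the same convexity as the Euclidean argument of Gastwirth and Wolff~(1968). The weight of the convex term vanishes at the equator, however, and this has to be compensated for. We do so with a slope field, in the tradition of Weierstrass and Hilbert, for which only a differential inequality is required; De Philippis and Paolini~(2009) call such a device a sub-calibration. The main work lies in finding a field that serves for all concentrations and dimensions.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:tests} gives the local powers of a class of tests containing all those we need. Sections~\ref{sec:CS}, \ref{sec:nogo} and~\ref{sec:HL} contain, in this order, the Chernoff--Savage results, their failure beyond the equator, and the Hodges--Lehmann bound. All comparisons are asymptotic; we make no claim about small samples. Proofs are given in the Appendix.

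\section{Rotational symmetry}\label{sec:model}

Let $k\ge2$ and $p:=k-1$. The distance and the sign of $\xb\in\Sp$ with respect to $\thetab\in\Sp$ are
$$
d_\thetab(\xb):=\arccos(\xb'\thetab),\qquad
\Sb_\thetab(\xb):=\frac{\xb-(\xb'\thetab)\thetab}{\|\xb-(\xb'\thetab)\thetab\|}.
$$
Under the uniform law the distance has density $\sigma(r)\propto\sin^{p-1}r$ on $[0,\pi]$, and $\int\sin^2r\,\sigma(r)\,dr=p/(p+1)$. Let $\Fc$ be the set of absolutely continuous, strictly decreasing functions $f:[0,\pi]\to(0,\infty)$ such that
$$
\int_0^\pi f\sigma=1\qquad\mbox{and}\qquad \mathcal I(f):=\int_0^\pi (f'/f)^2f\sigma<\infty .
$$

\noindent{\sc Assumption A.} The samples $\Xb_{i1},\ldots,\Xb_{in_i}$, $i=1,\ldots,m$, are independent. The $i$th one is i.i.d.\ with density $f_i(d_{\thetab_i}(\xb))$ with respect to the uniform law, where $f_i\in\Fc$.

\medskip

\noindent{\sc Assumption B.} As $n:=\sum_in_i\to\infty$, each $n_i/n$ has a limit $\nu_i>0$.

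\medskip

This is the model of LSV, written in terms of the distance rather than its cosine. The null hypothesis is $\mathcal H_0:\thetab_1=\cdots=\thetab_m$, and the $f_i$ are unknown and possibly different. We write $D$ for a distance with density $f\sigma$, $F$ for its distribution function and $\E_f$ for expectation.

We use two known facts about a sample $\Xb_1,\ldots,\Xb_n$ with parameters $(\thetab,f)$. First, the signs are uniform on the unit sphere of $\thetab^\perp$ and independent of the distances (Watson~1983). Second, if $\thetab_n\in\Sp$ and $n^{1/2}(\thetab_n-\thetab)\to\tb$, the log-likelihood ratio of $\thetab_n$ to $\thetab$ is, under $\thetab$,
\begin{equation}\label{LAN}
n^{-1/2}\sum_{j=1}^n\frac{-f'}{f}(d_\thetab(\Xb_j))\,\tb'\Sb_\thetab(\Xb_j)-\frac{\mathcal I(f)}{2p}\|\tb\|^2+o_{\rm P}(1)
\end{equation}
(Ley \emph{et al.}~2013, Proposition~2.2). In particular, the two sequences of laws are mutually contiguous.

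\section{Score-based tests and their local powers}\label{sec:tests}

For a trial value $\thetab$, let $d_{ij}:=d_\thetab(\Xb_{ij})$ and let $R_{ij}$ be the rank of $d_{ij}$ within the $i$th sample. Our tests are built on
$$
\Deltab_i(\thetab):=n_i^{-1/2}\sum_{j=1}^{n_i}a_{ij}(\thetab)\,\Sb_\thetab(\Xb_{ij})
$$
and on an estimator $\hat\thetab$ of the common location.

\medskip

\noindent{\sc Assumption C.} The scores $a_{ij}(\thetab)$ are functions of $(d_{i1},\ldots,d_{in_i})$. There is a continuous \emph{limit score} $A_i:[0,\pi]\to\R$, which may depend on $f_i$, such that $n_i^{-1}\sum_j(a_{ij}(\thetab)-A_i(d_{ij}))^2=o_{\rm P}(1)$ when $\thetab_i=\thetab$.

\medskip

\noindent{\sc Assumption D.} Under $\mathcal H_0$ with common location $\thetab$, we have $\hat\thetab=\thetab+O_{\rm P}(n^{-1/2})$. Moreover $\hat\thetab$ takes its values in a nonrandom subset of $\Sp$ that has, for each $c$, a bounded number of points within distance $cn^{-1/2}$ of $\thetab$.

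\medskip

The pooled spherical mean, rounded to a grid, satisfies Assumption~D. The pseudo-FvML test corresponds to $a_{ij}=\sin d_{ij}$, with limit score $\sin$. The rank tests of LSV correspond to $a_{ij}=K(R_{ij}/(n_i+1))$, with limit score $K\circ F_i$. Here the \emph{rank score} $K$ is a nonzero continuous function on $[0,1]$; since we rank distances, our $K(u)$ is their $K(1-u)$.

For a continuous $A\not\equiv0$, put
$$
J(A,f):=\int_0^\pi A\,(-f')\,\sigma,\qquad V(A,f):=\E_f[A^2(D)],\qquad e(A,f):=\frac{J^2(A,f)}{V(A,f)} .
$$
Note that $J(A,f)>0$ if $A\ge0$. If $A$ is Lipschitz and vanishes at $0$ and $\pi$, integration by parts gives
\begin{equation}\label{parts}
J(A,f)=\E_f[A'(D)+(p-1)A(D)\cot D].
\end{equation}
In particular $J(\sin,f)=p\,\E_f[\cos D]$.

Let $\vb=\vb(\hat\thetab)$ be a unit vector orthogonal to $\hat\thetab$, and let $\hat\thetab_i^+$ be the direction of $\hat\thetab+n_i^{-1/2}\vb$. Define
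$$
\hat V_i:=n_i^{-1}\sum_ja_{ij}^2(\hat\thetab),\qquad
\hat J_i:=p\,\vb'\big(\Deltab_i(\hat\thetab)-\Deltab_i(\hat\thetab_i^+)\big),
$$
$$
Q:=\min_{\bb\in\R^k}\ \sum_{i=1}^m\frac p{\hat V_i}\,\big\|\Deltab_i(\hat\thetab)-(n_i/n)^{1/2}\hat J_i\bb\big\|^2 .
$$
The test rejects $\mathcal H_0$ when $Q$ exceeds the upper $\alpha$-quantile of $\chi^2_{(m-1)p}$. For the two examples above, $Q$ is the quadratic form of LSV up to the choice of consistent estimators of $J$ and $V$. The next result extends their asymptotics to data-dependent scores.

\begin{Prop}\label{power}
Let Assumptions A--D hold, with all $J(A_i,f_i)\ne0$. If $n_i^{1/2}(\thetab_i-\thetab)\to\tb_i$ for every $i$, then $Q$ is asymptotically chi-square with $(m-1)p$ degrees of freedom and noncentrality parameter
\begin{equation}\label{ncp}
\lambda=\frac1p\,\min_{\bb\in\R^k}\ \sum_{i=1}^me(A_i,f_i)\,\|\tb_i-\nu_i^{1/2}\bb\|^2 .
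\end{equation}
In particular, the test has asymptotic level $\alpha$ at every point of $\mathcal H_0$.
\end{Prop}

We therefore define
$$
\ARE_f(A/B):=e(A,f)/e(B,f).
$$
When all samples have the same $f$ and the same limit scores, this is the ratio of the noncentrality parameters. In general, \eqref{ncp} shows that tests with limit scores $(A_i)$ and $(B_i)$ satisfy
\begin{equation}\label{hetero}
\lambda_A\ \ge\ \lambda_B\,\min_i\ARE_{f_i}(A_i/B_i)
\end{equation}
against every local alternative. Lower bounds for a single density thus apply to the heterogeneous ANOVA problem, and we now drop the index $i$.

\section{Chernoff--Savage results}\label{sec:CS}

Fix a radius $\rho\in(0,\pi]$ and let $\psi(r)$ be either $\sin r$ or $r$. For $\kappa\ge0$, consider the probability density
$$
w_\kappa(z)\propto\exp\Big(-\kappa\int_0^z\psi\Big)\,\sigma(z),\qquad 0\le z\le\rho,
$$
and let $Z_\kappa:[0,1]\to[0,\rho]$ be its quantile function. For $\psi=\sin$ this is the law of the distance under the FvML distribution, conditioned on the cap of radius $\rho$. For $\psi(r)=r$ it comes from the intrinsic normal distribution (Pennec~2006). The map
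$$
T_{\rho,\kappa,f}(r):=\begin{cases}Z_\kappa\big(F(r)/F(\rho)\big),& r\le\rho,\\ r,&r>\rho,\end{cases}
$$
moves the points of the cap along their meridians until they follow the reference law. We are interested in two cases:
$$
\mbox{(F)}\quad\psi=\sin\ \mbox{ and }\ \rho\le\pi/2;\qquad\qquad
\mbox{(N)}\quad\psi(r)=r\ \mbox{ and }\ \rho=\pi .
$$

\begin{Prop}\label{ineq}
In cases (F) and (N), for all $k\ge2$, $\kappa\ge0$ and $f\in\Fc$, the map $T=T_{\rho,\kappa,f}$ satisfies
\begin{equation}\label{main}
J(\psi\circ T,f)-J(\psi,f)\ \ge\ \frac\kappa2\,\big\{V(\psi\circ T,f)-V(\psi,f)\big\}.
\end{equation}
Equality holds if and only if $T$ is the identity.
\end{Prop}

This tells us how to choose $\kappa$: the right-hand side should vanish. Put $M(\kappa):=\int_0^\rho\psi^2w_\kappa$. In both cases $\psi^2$ and $\int_0^z\psi$ are strictly increasing on $[0,\rho]$. Their covariance under $w_\kappa$, which is $-M'(\kappa)$, is therefore positive, and $M$ decreases from $M(0)$ to $0$. Since $f$ is strictly decreasing, $0<\E_f[\psi^2(D)\mid D\le\rho]<M(0)$. Hence there is a unique $\kappa_f>0$ such that
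\begin{equation}\label{match}
M(\kappa_f)=\E_f[\psi^2(D)\mid D\le\rho].
\end{equation}
We write $T_f:=T_{\rho,\kappa_f,f}$.

The empirical version is computed separately in each sample. Let $N$ be the number of distances $d_j\le\rho$. Let $\hat\kappa$ solve $M(\hat\kappa)=N^{-1}\sum_{d_j\le\rho}\psi^2(d_j)$, with $\hat\kappa:=0$ if there is no nonnegative solution. Set
\begin{equation}\label{scores}
a_j:=\begin{cases}\psi\big(Z_{\hat\kappa}(R_j/(N+1))\big),&d_j\le\rho,\\ \psi(d_j),&d_j>\rho.\end{cases}
\end{equation}
The law of large numbers, the Glivenko--Cantelli theorem and the joint continuity of $(\kappa,u)\mapsto Z_\kappa(u)$ show that Assumption~C holds with limit score $\psi\circ T_f$.

In case (F) with $\rho=\pi/2$, we call the resulting procedure the \emph{hemispherical test}. For $k=3$ its scores are given by $\cos Z_\kappa(u)=\kappa^{-1}\log\{u+(1-u)e^\kappa\}$.

\begin{Prop}\label{CS}
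In case (F), for all $k\ge2$ and $f\in\Fc$,
$$
\ARE_f(\sin\circ\,T_f\,/\sin)\ \ge\ 1 .
$$
Equality holds if and only if $f(r)$ is proportional to $e^{\kappa\cos r}$ on $[0,\rho]$ for some $\kappa>0$. The supremum of this ARE over $\Fc$ is infinite.
\end{Prop}

By \eqref{hetero}, the hemispherical test has at least the asymptotic local power of Watson's test, for all $(f_1,\ldots,f_m)\in\Fc^m$ and in every direction. If no $f_i$ is FvML on the hemisphere, the gain is strict whenever Watson's test has nontrivial power. Under FvML densities the two tests are asymptotically equivalent.

The test uses ranks only within the cap, and it uses the distances themselves through $\hat\kappa$ and outside the cap. Case (N) gives a signed-rank test on the whole sphere, with one estimated parameter. Its benchmark is the test with scores $a_j=d_j$, which is built on the estimating equation of the Fr\'echet mean.

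\begin{Prop}\label{intr}
In case (N), for all $k\ge2$ and $f\in\Fc$, we have $\ARE_f(T_f/\psi)\ge1$. Equality holds if and only if $f(r)$ is proportional to $e^{-\kappa r^2/2}$ for some $\kappa>0$.
\end{Prop}

\begin{rem}{\rm
The same comparison holds for estimation. For one sample, expansion \eqref{lin} below shows that the direction of $\hat\thetab+p\,\hat J^{-1}n^{-1/2}\Deltab(\hat\thetab)$ has asymptotic covariance $p\,e(A,f)^{-1}({\bf I}_k-\thetab\thetab')$. The spherical mean has this covariance with $A=\sin$. The one-step estimator with hemispherical scores is therefore never less efficient than the spherical mean.}
\end{rem}

\section{Ranking beyond the equator}\label{sec:nogo}

From now on $\psi=\sin$. For $\rho=\pi$, the function $\sin\circ\,T_{\pi,\kappa,f}$ is the limit score of the FvML-score rank test of LSV. We write $\|K\|$ for the norm of $L^2(0,1)$.

\begin{Prop}\label{nogo}
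Let $k\ge2$.
\begin{itemize}
\item[(i)] For every $\rho\in(\pi/2,\pi]$ there is $f\in\Fc$ such that
$$
\sup_{\kappa\ge0}\ \ARE_f(\sin\circ\,T_{\rho,\kappa,f}\,/\sin)<1 .
$$
\item[(ii)] Let $\mathcal K$ be a family of rank scores such that $\{K/\|K\|:K\in\mathcal K\}$ is bounded in $C^3(I)$ for some nondegenerate compact interval $I\subset(1/2,1)$. Then there is $f\in\Fc$ such that $\sup_{K\in\mathcal K}\ARE_f(K\circ F/\sin)<1$.
\item[(iii)] If $K(1)=0$, then $\inf_{f\in\Fc}\ARE_f(K\circ F/\sin)=0$. Moreover there is a sequence $f_\ell\in\Fc$, approaching the uniform law on a hemisphere, such that for every finite $\bar\kappa$
$$
\sup_{0\le\kappa\le\bar\kappa}\ARE_{f_\ell}(\sin\circ\,T_{\pi,\kappa,f_\ell}\,/\sin)\to0 .
$$
\end{itemize}
\end{Prop}

Part (i) shows that the radius $\pi/2$ in Proposition~\ref{CS} is optimal, however $\kappa$ is selected. The reason can be seen in \eqref{parts}: for $A=\sin\circ\,T$, the derivative $T'$ carries the weight $\cos T$, which changes sign at the equator. Fine oscillations of the density favour ranks on the near side and penalize them on the far side.

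Part (ii) covers, for instance, every finite-dimensional linear space of smooth scores. Part (iii) applies to the FvML, linear and logarithmic scores of LSV, all of which vanish at the largest distance. It also applies to FvML scores with $\kappa$ estimated by maximum likelihood, because the mean resultant length of $f_\ell$ stays away from one.

\begin{rem}\label{capex}{\rm
Along densities approaching the uniform law on a cap of radius $a<\pi/2$, Lemma~\ref{step} below shows that the ARE of the hemispherical test tends to $1/\sin^2a$. That of any fixed FvML-score rank test tends to $0$. For a cap of $30^\circ$ the two limits are $4$ and $0$.}
\end{rem}

\section{A sharp Hodges--Lehmann bound}\label{sec:HL}

We finally ask what can be guaranteed if all observations are to be ranked. Take $\rho=\pi/2$ in \eqref{scores}, and give the score $1$ to every observation beyond the equator:
\begin{equation}\label{level}
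a_j^\dagger:=\sin Z_{\hat\kappa}\big(\min\{1,R_j/(N+1)\}\big).
\end{equation}
These scores are a nondecreasing function of the ranks, and they depend on the data otherwise only through $\hat\kappa$ and $N$. Their limit score is $A_f^\dagger:=s_*\circ T_f$, where $s_*(r):=\sin(\min\{r,\pi/2\})$.

\begin{Prop}\label{HL}
Let $k\ge2$, and let $\mathcal K_\uparrow$ be the set of nonnegative nondecreasing rank scores.
\begin{itemize}
\item[(i)] For every $f\in\Fc$,
$$
\ARE_f(A_f^\dagger/\sin)\ \ge\ \frac{\E_f[\sin^2D]}{\E_f[s_*^2(D)]}\ \ge\ \frac{2k-2}{2k-1}.
$$
\item[(ii)] $\displaystyle\inf_{f\in\Fc}\ \sup_{K\in\mathcal K_\uparrow}\ARE_f(K\circ F/\sin)=\inf_{f\in\Fc}\ARE_f(A_f^\dagger/\sin)=\frac{2k-2}{2k-1}$.
\item[(iii)] Every fixed rank score $K$, monotone or not, satisfies
$$
\inf_{f\in\Fc}\ARE_f(K\circ F/\sin)\le\frac{2k-2}{2k-1}.
$$
\end{itemize}
\end{Prop}

Thus even knowledge of $f$ would not allow one to select, within $\mathcal K_\uparrow$, scores with a better guarantee than \eqref{level}. By (i), the loss of efficiency is also at most ${\rm P}_f(D>\pi/2)/\E_f[\sin^2D]$. Table~\ref{tab} summarizes the comparison.

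\begin{table}[h]
\caption{Worst-case efficiency over $\Fc$ with respect to the pseudo-FvML test.}\label{tab}
\centering\vspace{2mm}
\begin{tabular}{|l|c|c|}
\hline
Scores & any $k$ & $k=3$\\
\hline
FvML scores on the whole sphere, fixed $\kappa$ & $0$ & $0$\\
any fixed rank score & $\le(2k-2)/(2k-1)$ & $\le4/5$\\
monotone scores \eqref{level} & $(2k-2)/(2k-1)$ & $4/5$\\
hemispherical scores \eqref{scores} & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\section*{Appendix}

\noindent{\bf Proof of Proposition~\ref{power}.} Write $J_i:=J(A_i,f_i)$, $V_i:=V(A_i,f_i)$, ${\pmb\Pi}:={\bf I}_k-\thetab\thetab'$ and
$$
\Deltab_i^\circ(\thetab):=n_i^{-1/2}\sum_jA_i(d_\thetab(\Xb_{ij}))\,\Sb_\thetab(\Xb_{ij}).
$$
Let $\thetab_n\in\Sp$ be nonrandom, with $n_i^{1/2}(\thetab_n-\thetab)\to\tb$. When the location is $\thetab_n$, the signs are independent and centred given the distances. The conditional mean of $\|\Deltab_i(\thetab_n)-\Deltab_i^\circ(\thetab_n)\|^2$ is therefore the average in Assumption~C, whose law does not depend on the location. Hence
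$$
\Deltab_i(\thetab_n)=\Deltab_i^\circ(\thetab_n)+o_{\rm P}(1),\qquad n_i^{-1}\sum_ja_{ij}^2(\thetab_n)=V_i+o_{\rm P}(1)
$$
under $\thetab_n$, and also under $\thetab$ by contiguity.

Under $\thetab$, the variance of $\Deltab_i^\circ(\thetab_n)-\Deltab_i^\circ(\thetab)$ tends to zero by dominated convergence. This difference thus equals a nonrandom vector ${\pmb\mu}_n$ up to $o_{\rm P}(1)$, under both laws. Under $\thetab_n$, the vector $\Deltab_i^\circ(\thetab_n)$ is asymptotically $\mathcal N({\bf 0},V_i{\pmb\Pi}/p)$. By \eqref{LAN} and Le Cam's third lemma, $\Deltab_i^\circ(\thetab)$ is then asymptotically $\mathcal N(J_i\tb/p,V_i{\pmb\Pi}/p)$. So ${\pmb\mu}_n\to-J_i\tb/p$. Passing to subsequences, we obtain under $\thetab$
\begin{equation}\label{lin}
\Deltab_i(\thetab_n)=\Deltab_i^\circ(\thetab)-\frac{J_i}p\,n_i^{1/2}(\thetab_n-\thetab)+o_{\rm P}(1)
\end{equation}
for every nonrandom $\thetab_n=\thetab+O(n^{-1/2})$.

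By Assumption~D and a union bound (the argument of Kreiss~1987, Lemma~4.4), we may replace $\thetab_n$ by $\hat\thetab$ or $\hat\thetab_i^+$. It follows that $\hat V_i$ and $\hat J_i$ are consistent. The term in $\hat\thetab-\thetab$ in \eqref{lin} is absorbed by the minimization over $\bb$, so that
$$
Q=\min_\bb\sum_i\frac p{V_i}\big\|\Deltab_i^\circ(\thetab)-\nu_i^{1/2}J_i\bb\big\|^2+o_{\rm P}(1).
$$
This holds under $\mathcal H_0$, and by contiguity under the local alternatives. Under the latter, the independent vectors $(p/V_i)^{1/2}\Deltab_i^\circ(\thetab)$ are asymptotically $\mathcal N(J_i(pV_i)^{-1/2}\tb_i,{\pmb\Pi})$. The minimum is their squared distance to a $p$-dimensional subspace of $(\thetab^\perp)^m$, which gives the result. \cqfd

\bigskip

\noindent{\bf Proof of Proposition~\ref{ineq}.} Write $w:=w_\kappa$. On $(0,\rho)$ the map $T$ is $C^1$ and satisfies $w(T)T'=f\sigma/F(\rho)$. Both $f$ and $w/\sigma$ are bounded away from $0$ and $\infty$. Hence $T(r)\asymp r$ near $0$, and in case (N) also $\pi-T(r)\asymp\pi-r$ near $\pi$. Consequently $T'$ is bounded and $|T(r)-r|\le C\sin r$ for some constant $C$.

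\medskip

\noindent\emph{Step 1: reduction to a pointwise inequality.} Put
$$
U(z,r):=-\psi'(r)+(p-1)\{\psi(z)-\psi(r)\}\cot r+\frac\kappa2\{\psi^2(r)-\psi^2(z)\}.
$$
By \eqref{parts} applied to $\psi\circ T-\psi$, the left side of \eqref{main} minus the right side equals $F(\rho)\,\mathcal D$, where
$$
\mathcal D:=\int_0^\rho\{\psi'(T)T'+U(T,r)\}\,w(T)\,T'\,dr .
$$
If $T$ is the identity, both sides of \eqref{main} vanish. We must show that $\mathcal D>0$ otherwise.

Let $q(z,r)$ be bounded and locally Lipschitz on $(0,\rho)^2$, with $q(r,r)=1$. Define
$$
G(z,r):=w(z)\{2q\psi'(z)+U(z,r)\},\qquad H(z,r):=w(z)\psi'(z)q^2 .
$$
The integrand of $\mathcal D$ equals
$$
w(T)\psi'(T)\{T'-q(T,r)\}^2+G(T,r)T'-H(T,r).
$$
The first term is nonnegative, because $\psi'\ge0$ on $[0,\rho]$.

The function $\Phi(r):=\int_{T(r)}^rG(z,r)\,dz$ is locally Lipschitz on $(0,\rho)$. We have $G(r,r)=w(r)\psi'(r)=H(r,r)$. Denoting partial derivatives by subscripts, we get for almost every $r$
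$$
\Phi'(r)=H(r,r)-G(T,r)T'+\int_T^rG_r\,dz
=H(T,r)-G(T,r)T'+\int_T^r(G_r+H_z)\,dz .
$$
Since $|T(r)-r|\le C\sin r$, the function $G$ is bounded for $z$ between $T(r)$ and $r$. As $T(r)-r\to0$ at both ends of $(0,\rho)$, so does $\Phi$. Therefore
$$
\mathcal D\ \ge\ \limsup_{\epsilon\downarrow0}\int_\epsilon^{\rho-\epsilon}\int_{T(r)}^rw(z)\Lambda(z,r)\,dz\,dr,\qquad\Lambda:=(G_r+H_z)/w .
$$
It thus suffices to find $q$ such that, almost everywhere,
\begin{equation}\label{sign}
\Lambda>0\ \mbox{ when }z<r,\qquad\Lambda<0\ \mbox{ when }z>r .
\end{equation}
Using $w'/w=-\kappa\psi+(p-1)\cot$, we compute
\begin{align*}
\Lambda={}&2\psi'(z)(q_r+qq_z)+q^2\big\{\psi''(z)-\kappa\psi(z)\psi'(z)+(p-1)\psi'(z)\cot z\big\}\\
&-\psi''(r)+\kappa\psi(r)\psi'(r)+(p-1)\Big\{\frac{\psi(r)-\psi(z)}{\sin^2r}-\psi'(r)\cot r\Big\}.
\end{align*}

\noindent\emph{Step 2: case (N).} With $q\equiv1$,
$$
\Lambda=\kappa(r-z)+(p-1)\Big\{\cot z-\cot r+\frac{r-z}{\sin^2r}\Big\}.
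$$
This satisfies \eqref{sign} unless $\kappa=0$ and $p=1$. In that exceptional case $w=1/\pi$ and $\mathcal D=\pi^{-1}\int_0^\pi(T'-1)^2$, which gives the conclusion directly.

\medskip

\noindent\emph{Step 3: the field in case (F).} Write
$$
s=\sin z,\quad c=\cos z,\quad y=\sin r,\quad\gamma=\cos r,\quad x=\kappa c,\quad\xi=\kappa\gamma,\quad\tau=\gamma/c .
$$
The first four quantities are positive on $(0,\rho)^2$. We have $\Lambda=\Lambda_1+(p-1)\Lambda_2/s$, where
\begin{align*}
\Lambda_1&:=2c(q_r+qq_z)+y(1+\xi)-sq^2(1+x),\\
\Lambda_2&:=c^2q^2-\frac{s^2\gamma^2}{y^2}+s(y-s).
\end{align*}
We choose
$$
q(z,r):=\begin{cases}(1+\xi)/(1+x),&z\ge r,\\[1mm]
\max\{e^{-(x-\xi)/2},\ \tau^{3/2}\},&z\le r .\end{cases}
$$
This function is locally Lipschitz, equals $1$ on the diagonal and lies in $(0,1+\kappa]$.

\medskip

\noindent\emph{Step 4: the region $z>r$.} Here $s>y$, $c<\gamma$ and $q\ge1$. Also $cq=(c+\kappa c\gamma)/(1+\kappa c)\le\gamma$, so $\Lambda_2<0$. Next, $2c(q_r+qq_z)=2x(sq^2-y)/(1+x)$. Therefore
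\begin{align*}
(1+x)\Lambda_1&=y\{q(1+x)^2-2x\}-sq^2(1+x^2)\\
&<y\{q(1+x)^2-2x-q^2(1+x^2)\}\\
&=y(q-1)\{2x-q(1+x^2)\}\ \le\ 0 .
\end{align*}

\noindent\emph{Step 5: the region $z<r$.} Here $s<y$ and $0<\tau<1$. Since $2\tau^3-3\tau^2+1=(1-\tau)^2(1+2\tau)\ge0$,
$$
c^2q^2\ \ge\ c^2\tau^3\ \ge\ \frac{3\gamma^2-c^2}2=\gamma^2-\frac{y^2-s^2}2 .
$$
We bound $c^2q^2$ from below by $(s^2/y^2)c^2q^2$ and then apply this inequality, which gives
$$
\Lambda_2\ \ge\ s(y-s)\Big\{1-\frac{s(y+s)}{2y^2}\Big\}\ >\ 0 .
$$

For $\Lambda_1$ we treat the two branches of $q$ separately. This is legitimate, since the gradient of $q$ agrees with that of a branch almost everywhere on the set where $q$ equals that branch. Put $\delta:=x-\xi=x(1-\tau)\ge0$.

If $q=e^{-\delta/2}$, then $2c(q_r+qq_z)=x(sq^2-yq)$. As $\xi-xq=\xi(1-q)-\delta q\ge-\delta q$,
$$
\Lambda_1=y(1+\xi-xq)-sq^2\ >\ y(1-\delta q-q^2)=yq\{2\sinh(\delta/2)-\delta\}\ \ge\ 0 .
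$$

If $q=\tau^{3/2}>e^{-\delta/2}$, then $x(1-\tau)>3\log(1/\tau)>3(1-\tau)$, so that $x>3$. Now $2c(q_r+qq_z)=3(s\tau^3-y\tau^{1/2})$, and
\begin{align*}
\Lambda_1&=y(1+x\tau-3\tau^{1/2})-s\tau^3(x-2)\\
&>y\{1-3\tau^{1/2}+2\tau^3+x(\tau-\tau^3)\}\\
&>y\{1-3\tau^{1/2}+3\tau-\tau^3\}\ >\ y(1-\tau^{1/2})^3\ >\ 0 .
\end{align*}
This establishes \eqref{sign} and completes the proof. \cqfd

\bigskip

Several extremal cases come from densities with one jump, as in the treatment of the sign test by Hodges and Lehmann~(1956). For $a\in(0,\pi)$ and $b\in[0,1)$, let $f_{a,b}$ be proportional to $1$ on $[0,a]$ and to $b$ on $(a,\pi]$, with $\int f_{a,b}\,\sigma=1$.

\begin{Lem}\label{step}
There are $f_\ell\in\Fc$, with $f_\ell\to f_{a,b}$ in $L^1(\sigma)$, that have the following property. If continuous functions $A_\ell$ converge uniformly to $A$, and $V(A,f_{a,b})>0$, then
$$
\ARE_{f_\ell}(A_\ell/\sin)\ \to\ \frac{A^2(a)}{\sin^2a}\cdot\frac{V(\sin,f_{a,b})}{V(A,f_{a,b})}.
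$$
\end{Lem}

\noindent{\bf Proof.} Replace the jump by linear interpolation on $[a,a+1/\ell]$, add $(2\pi-r)/\ell$, and normalize. The resulting $f_\ell$ belongs to $\Fc$, and the measures $-f_\ell'\sigma\,dr$ converge weakly to a positive multiple of the point mass at $a$. Hence $J(A_\ell,f_\ell)/J(\sin,f_\ell)\to A(a)/\sin a$. The two variances converge as well. \cqfd

\bigskip

\noindent{\bf Proof of Propositions~\ref{CS} and~\ref{intr}.} Given $D\le\rho$, the variable $T_f(D)$ has density $w_{\kappa_f}$. So \eqref{match} gives $V(\psi\circ T_f,f)=V(\psi,f)$. Proposition~\ref{ineq} then yields $J(\psi\circ T_f,f)\ge J(\psi,f)>0$, which is the claimed bound.

Equality holds exactly when $T_f$ is the identity, that is, when $f\sigma$ is proportional to $w_{\kappa_f}$ on $[0,\rho]$. Conversely, if $f\sigma$ is proportional to some $w_\kappa$ there, then $\kappa_f=\kappa$ by uniqueness in \eqref{match}.

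In case (F), apply Lemma~\ref{step} with $a<\rho$ and $b=0$. The $\kappa_{f_\ell}$ have a finite limit, and $T_{f_\ell}$ converges uniformly to a map sending $a$ to $\rho$. The variances being equal, the ARE tends to $\sin^2\rho/\sin^2a$. This is unbounded as $a\to0$. \cqfd

\bigskip

\begin{Lem}\label{osc}
Let $f_0(r)\propto e^{\kappa_0\cos r}$ on $[0,\pi]$, with $\kappa_0>0$, and put $Y:=F_0^{-1}$. Let $I$ be a nondegenerate compact interval with $Y(I)\subset(\pi/2,\pi)$. Let $\mathcal K$ be a family of rank scores with $\|K\|=1$ that is bounded in $C^3(I)$. Then there is $f\in\Fc$, equal to $f_0$ outside $Y(I)$, such that $\sup_{K\in\mathcal K}\ARE_f(K\circ F/\sin)<1$.
\end{Lem}

\noindent{\bf Proof.} We may assume that $\mathcal K=-\mathcal K$. Let $\chi\not\equiv0$ be smooth and supported in the interior of $I$. Put
$$
h_\ell(u):=\epsilon\,\ell^{-2}\chi(u)\sin(\ell u),\qquad Y_\ell:=Y+h_\ell .
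$$
For large $\ell$, the function $Y_\ell$ is the quantile function of a density $f_\ell\sigma$, where $f_\ell(Y_\ell)=1/\{Y_\ell'\,\sigma(Y_\ell)\}$. Differentiation gives
$$
\frac{-f_\ell'}{f_\ell}(Y_\ell)=-\Big(\frac1{Y_\ell'}\Big)'+(p-1)\cot Y_\ell .
$$
On $I$ this differs from $\kappa_0\sin Y$ by $O(\epsilon)$, uniformly in $\ell$. We fix $\epsilon>0$ so small that it stays positive. Then $f_\ell\in\Fc$, and $f_\ell=f_0$ outside $Y(I)$.

Write $J_\ell(K):=J(K\circ F_\ell,f_\ell)$, which is the integral over $(0,1)$ of $K$ times the last display. Define $J_0(K)$ in the same way from $f_0$. Integration by parts and Taylor's formula give, uniformly on $\mathcal K$,
\begin{align*}
J_\ell(K)-J_0(K)&=\int_I\Big\{K'\Big(\frac1{Y_\ell'}-\frac1{Y'}\Big)+(p-1)K(\cot Y_\ell-\cot Y)\Big\}\\
&=\int_I\frac{K'\,(h_\ell')^2}{(Y')^3}+\int_Ih_\ell\Big\{\Big(\frac{K'}{(Y')^2}\Big)'-\frac{(p-1)K}{\sin^2Y}\Big\}+O(\ell^{-3}).
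\end{align*}
The last expression in braces is bounded in $C^1(I)$. One more integration by parts shows that the second integral is $O(\ell^{-3})$.

Put $\mathcal I_0:=\mathcal I(f_0)$ and $K_0:=\sin Y/\|\sin Y\|$. Then $J_0(K)=\mathcal I_0^{1/2}\langle K,K_0\rangle\le\mathcal I_0^{1/2}$. Moreover $K_0'<0$ on $I$, because $Y(I)$ lies beyond the equator. If $\langle K,K_0\rangle\to1$ along a sequence in $\mathcal K$, then $K\to K_0$ in $L^2$, hence in $C^1(I)$ by the Arzel\`a--Ascoli theorem. So there is $\eta>0$ such that each $K\in\mathcal K$ satisfies either $\langle K,K_0\rangle\le1-\eta$, or $K'\le-\eta$ on $I$.

Since $\int(h_\ell')^2\asymp\ell^{-2}$, in both cases $J_\ell(K)\le\mathcal I_0^{1/2}-c_1\ell^{-2}$ for large $\ell$, uniformly in $K$ and with $c_1>0$. As $\mathcal K=-\mathcal K$ and $V(K\circ F_\ell,f_\ell)=1$, we obtain
$$
\sup_{K\in\mathcal K}e(K\circ F_\ell,f_\ell)\le\mathcal I_0-c_2\ell^{-2}
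$$
for some $c_2>0$.

On the other hand, $e(\sin,f_\ell)=p^2(\int\cos Y_\ell)^2/\int\sin^2Y_\ell$. By Taylor's formula and integration by parts, both integrals differ from their values at $Y$ by $O(\ell^{-3})$. Hence $e(\sin,f_\ell)=\mathcal I_0+O(\ell^{-3})$, and $f=f_\ell$ has the required property for large $\ell$. \cqfd

\bigskip

\noindent{\bf Proof of Proposition~\ref{nogo}.} We begin with (ii). As $\kappa_0\to0$, the function $Y$ converges to the quantile function of $\sigma$, whose median is $\pi/2$. So $Y(I)\subset(\pi/2,\pi)$ for small $\kappa_0$, and Lemma~\ref{osc} applies.

For (i), take $\kappa_0=1$, choose $I$ with $Y(I)\subset(\pi/2,\rho)$, and put $u_\rho:=F_0(\rho)$. For every $f\in\Fc$ equal to $f_0$ outside $Y(I)$ we have $\sin\circ\,T_{\rho,\kappa,f}=\tilde K_\kappa\circ F$, where
$$
\tilde K_\kappa(u):=\begin{cases}\sin Z_\kappa(u/u_\rho),&u\le u_\rho,\\ \sin Y(u),&u>u_\rho .\end{cases}
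$$
This family does not depend on $f$. By Lemma~\ref{osc}, it is enough to show that the functions $\tilde K_\kappa/\|\tilde K_\kappa\|$ are bounded in $C^3(I)$.

For bounded $\kappa$ this follows from smoothness. For large $\kappa$, note that $\kappa^{1/2}Z_\kappa$ is the quantile function of a density proportional to
$$
\exp\{\kappa(\cos(\kappa^{-1/2}t)-1)\}\,\{\kappa^{1/2}\sin(\kappa^{-1/2}t)\}^{p-1},\qquad 0<t<\kappa^{1/2}\rho .
$$
This expression is at most $e^{-2t^2/\pi^2}t^{p-1}$. As $\kappa\to\infty$ it converges to $e^{-t^2/2}t^{p-1}$, with all derivatives, on compact subsets of $(0,\infty)$. Hence $\kappa^{1/2}\tilde K_\kappa$ converges in $C^3(I)$ to a positive function. Since $\|\tilde K_\kappa\|\ge\|\tilde K_\kappa\|_{L^2(I)}$, the required boundedness follows.

For (iii), apply Lemma~\ref{step} with $a=\pi/2$ and $b=0$. The functions $K\circ F_\ell$ converge uniformly to a limit $A$ with $A(a)=K(1)=0$ and $V(A,f_{a,0})=\|K\|^2$. This proves the first claim. The same argument applies to $\sin Z_{\kappa_\ell}(F_\ell)$ for any convergent sequence $\kappa_\ell$, because $Z_\kappa(1)=\pi$. The second claim follows by compactness of $[0,\bar\kappa]$. \cqfd

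\bigskip

\noindent{\bf Proof of Proposition~\ref{HL}.} Write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$, and put $B:=\|\sin\|_\sigma^2=p/(p+1)$. Then $\|s_*\|_\sigma^2=(B+1)/2$, so that
$$
\frac B{\|s_*\|_\sigma^2}=\frac{2p}{2p+1}=\frac{2k-2}{2k-1}.
$$

(i) We have $A_f^\dagger\ge\sin\circ\,T_f$ and $-f'\ge0$. Hence $J(A_f^\dagger,f)\ge J(\sin\circ\,T_f,f)\ge J(\sin,f)$. Also $V(A_f^\dagger,f)=\E_f[s_*^2(D)]$ by \eqref{match}. This proves the first inequality.

The second inequality is equivalent to $\int gf\sigma\ge0$, where $g:=(2p+1)\sin^2-2p\,s_*^2$. For some $r_0>\pi/2$, the function $g$ is positive on $(0,r_0)$ and negative on $(r_0,\pi)$. Moreover $\int g\sigma=0$. Thus $\int gf\sigma=\int g\,\{f-f(r_0)\}\,\sigma\ge0$.

(ii) The score $A_f^\dagger$ is of the form $K\circ F$ with $K\in\mathcal K_\uparrow$. In view of (i), we only need an upper bound on the first infimum. For small $\eta>0$, let
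$$
\mu(r):=\sin r\;{\bf 1}_{[0,\pi/2]}(r)+\beta\,{\bf 1}_{[\pi/2-\eta,\pi/2]}(r)+\eta,
\qquad\mbox{where }\ \beta\int_{\pi/2-\eta}^{\pi/2}\sigma=\frac12 .
$$
Define $f$ by $-f'=\epsilon\mu$ and $\int f\sigma=1$. Then $f\to1$ uniformly as $\epsilon\to0$, and $f\in\Fc$ for small $\epsilon>0$.

If $A\ge0$ is nondecreasing, then $\beta\int_{\pi/2-\eta}^{\pi/2}A\sigma\le A(\pi/2)/2\le\int_{\pi/2}^\pi A\sigma$. Consequently
$$
0\le J(A,f)\le\epsilon\int A(s_*+\eta)\sigma\le\epsilon\,\|A\|_\sigma(\|s_*\|_\sigma+\eta).
$$
On the other hand, $J(\sin,f)\ge\epsilon(B+\cos\eta)/2\ge\epsilon\,\|s_*\|_\sigma^2\cos\eta$. It follows that
$$
\sup_{K\in\mathcal K_\uparrow}\ARE_f(K\circ F/\sin)\le\frac{\max f}{\min f}\cdot\frac{B\,(\|s_*\|_\sigma+\eta)^2}{\|s_*\|_\sigma^4\cos^2\eta}.
$$
Letting $\epsilon\to0$ and then $\eta\to0$ gives the claim.

(iii) Let $e_*$ be the infimum, and let $\Sigma$ be the distribution function of $\sigma$. We claim that, for almost every $r\in(0,\pi)$,
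\begin{equation}\label{point}
e_*\,\|K\|^2s_*^2(r)\le B\,K^2(\Sigma(r)).
\end{equation}
For $r<\pi/2$, apply Lemma~\ref{step} with $a=r$, and then let $b\uparrow1$. For $r>\pi/2$, apply it with $a=\pi/2$ and with $b$ defined by $1/(1+b)=\Sigma(r)$. In the latter case $f_{a,b}\,\sigma$ gives mass $\Sigma(r)$ to $[0,a]$, and $V(\sin,f_{a,b})=B$ by symmetry about the equator. This proves \eqref{point}. Integrating it against $\sigma$ yields $e_*\|s_*\|_\sigma^2\le B$. \cqfd

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chernoff, H. and Savage, I.~R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
\item Deb, N., Bhattacharya, B.~B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
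\item De Philippis, G. and Paolini, E. (2009). A short proof of the minimality of Simons cone. \emph{Rend. Sem. Mat. Univ. Padova} 121, 233--241.
\item Gastwirth, J.~L. and Wolff, S.~S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.
\item Hallin, M., Liu, H. and Verdebout, T. (2024). Nonparametric measure-transportation-based methods for directional data. \emph{J. Roy. Statist. Soc. Ser. B} 86. arXiv:2212.10345.
\item Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. \emph{Ann. Statist.} 30, 1103--1133.
\item Hallin, M., Swan, Y. and Verdebout, T. (2014). On Hodges and Lehmann's ``$6/\pi$ result''. In \emph{Contemporary Developments in Statistical Theory}. Springer. arXiv:1304.1390.
\item Hodges, J.~L. and Lehmann, E.~L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
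\item Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\item Ley, C., Swan, Y., Thiam, B. and Verdebout, T. (2013). Optimal R-estimation of a spherical location. \emph{Statist. Sinica} 23. arXiv:1109.4962.
\item Ley, C., Swan, Y. and Verdebout, T. (2017). Efficient ANOVA for directional data. \emph{Ann. Inst. Statist. Math.} 69, 39--62. We refer to the version arXiv:1205.4259.
\item Mardia, K.~V. and Jupp, P.~E. (2000). \emph{Directional Statistics}. Wiley.
\item Neeman, T. and Chang, T. (2001). Rank score statistics for spherical data. \emph{Contemp. Math.} 287, 241--254.
\item Paindaveine, D. (2006). A Chernoff--Savage result for shape: on the non-admissibility of pseudo-Gaussian methods. \emph{J. Multivariate Anal.} 97, 2206--2220.
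\item Paindaveine, D. and Verdebout, T. (2015). Optimal rank-based tests for the location parameter of a rotationally symmetric distribution on the hypersphere. In \emph{Mathematical Statistics and Limit Theorems}. Springer.
\item Pennec, X. (2006). Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. \emph{J. Math. Imaging Vision} 25, 127--154.
\item Tsai, M.-T. and Sen, P.~K. (2007). Locally best rotation-invariant rank tests for modal location. \emph{J. Multivariate Anal.} 98, 1160--1179.
\item Watson, G.~S. (1983). \emph{Statistics on Spheres}. Wiley.
\end{list}

\end{document}
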